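\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{informal}{Theorem (informal)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Mbar}{\overline{M}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\Mstar}{M^{\star}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\rdec}{\textup{\textsf{r-dec}}}
\newcommand{\pdec}{\textup{\textsf{p-dec}}}
\newcommand{\Reg}{\mathbf{Reg}(T)}
\newcommand{\Risk}{\mathbf{Risk}(T)}
\newcommand{\Est}{\mathbf{Est}}
\newcommand{\TV}{D_{\mathsf{TV}}}

\title{Short Proofs for Interactive Decision Making\\
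with the Constrained Decision-Estimation Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{FGH} showed that the constrained Decision-Estimation Coefficient (DEC)
bounds the optimal regret in interactive decision making from above and below.
We give a short, self-contained proof of their theorem.
\begin{itemize}
\item The upper bound comes from a new algorithm. It plays the current DEC
minimizer half of the time, and otherwise replays a recent one. It has no
epochs, tests or confidence sets, and needs only an unconstrained estimation
oracle. Its analysis is a single self-bounding inequality.
\item The lower bound combines the stopping rule of \citet{GR} with an
inequality that holds on every trajectory. The change of measure is proved
directly, without a chain rule for Hellinger distance.
\end{itemize}
Both bounds are at least as strong as the originals. We also prove the two
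companion theorems for PAC learning.
\end{abstract}

\section{Introduction}

The Decision-Estimation Coefficient of \citet{FKQR} measures how much reward a
learner must give up to acquire information about its environment. \citet{FGH},
henceforth FGH, introduced a constrained version and proved that it determines
the minimax regret of a model class, up to the cost of estimation. Their proof
is long, especially for the upper bound. The simpler algorithms found since
then either ask more of the estimation oracle \citep{GR} or are governed by a
larger coefficient \citep{KBCTS}. We show that a short proof is possible
without either concession.

\subsection{Interactive Decision Making}

A \emph{model} $M$ assigns to each decision $\pi\in\Pi$ a distribution $M(\pi)$
over reward--observation pairs $(r,o)\in[0,1]\times\mathcal{O}$. Let $\cM^+$ be
the set of all models. The learner knows a class $\cM\subseteq\cM^+$ containing
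the true model $\Mstar$. In round $t=1,\dots,T$, it chooses a distribution
$q^t\in\Delta(\Pi)$ based on the past, draws $\pi^t\sim q^t$, and observes
$(r^t,o^t)\sim\Mstar(\pi^t)$.

Write $f^M(\pi)$ for the mean reward, $\pi_M$ for a maximizer of $f^M$, and
\[
V^M=f^M(\pi_M),\qquad g^M(\pi)=V^M-f^M(\pi)\in[0,1].
\]
For $p\in\Delta(\Pi)$, let $f^M(p)$ and $g^M(p)$ be the averages over
$\pi\sim p$. The \emph{regret} is $\Reg=\sum_{t=1}^T g^{\Mstar}(q^t)$. A PAC
algorithm ends by drawing an output $\hat\pi$ from a distribution $\hat p$ of
its choice, and its \emph{risk} is $\Risk=g^{\Mstar}(\hat p)$.

\subsection{Background: Constrained Decision-Estimation Coefficient}

Let $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and measure the distance
between two models under $p\in\Delta(\Pi)$ by
\[
d_p(M,\Mbar)=\Big(\E_{\pi\sim p}\,
D^2_{\mathsf H}\big(M(\pi),\Mbar(\pi)\big)\Big)^{1/2}.
\]
We write $d_\pi$ when $p$ is the point mass $\mathbb{I}_\pi$. The constrained
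DECs for regret and PAC, at reference model $\Mbar$ and radius $\varepsilon$,
are
\begin{align*}
\rdec_\varepsilon(\cM,\Mbar)&=\inf_{p\in\Delta(\Pi)}\ \sup_{M\in\cM}
\big\{g^M(p): d_p(M,\Mbar)\le\varepsilon\big\},\\
\pdec_\varepsilon(\cM,\Mbar)&=\inf_{p,q\in\Delta(\Pi)}\ \sup_{M\in\cM}
\big\{g^M(p): d_q(M,\Mbar)\le\varepsilon\big\},
\end{align*}
where an empty supremum is zero. With $\co$ denoting the convex hull, set
\[
\rdec_\varepsilon(\cM)=\sup_{\Mbar\in\co(\cM)}
\rdec_\varepsilon(\cM\cup\{\Mbar\},\Mbar),\qquad
\pdec_\varepsilon(\cM)=\sup_{\Mbar\in\co(\cM)}\pdec_\varepsilon(\cM,\Mbar).
\]
All of these quantities are nondecreasing in $\varepsilon$.

\subsection{Overview of Results}

\paragraph{Main results for regret.}
The main theorem of FGH is made precise in their Theorems 2.2 and 3.2. We prove
it in the following form.

\begin{informal}
Let $\cM$ be any model class, and let $E$ bound the cumulative error of an
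online estimator for $\cM$.
\begin{itemize}
\item Lower bound: with $\varepsilon=1/(10\sqrt T)$, every algorithm has
\[
\sup_{M\in\cM}\E^M[\Reg]\ \ge\
\frac T4\big(\rdec_\varepsilon(\cM)-5\varepsilon\big)-\frac14 .
\]
\item Upper bound: with high probability, Algorithm~\ref{alg:replay} has
\[
\Reg\ \le\ 3\sum_{t=1}^T\rdec_{\sqrt{8E/t}}(\cM)+6\sqrt{TE}.
\]
Under the regularity condition of FGH, the sum is
$O(T\log T)\cdot\rdec_{\sqrt{8E/T}}(\cM)$.
\end{itemize}
\end{informal}

The upper bound is the harder half of the original theorem, and it is where
the new idea lies.

\paragraph{Main results for PAC.}
We also recover Theorems 2.1 and 3.1 of FGH. Our lower bound uses one hard
model where theirs uses two. The PAC upper bound is their algorithm with a
condensed analysis, included for completeness.

\subsection{Preliminaries}

The function $d_p$ satisfies the triangle inequality. Its square is linear in
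$p$ and convex in each model. Rewards lie in $[0,1]$ and total variation
satisfies $\TV\le D_{\mathsf H}$, so
\begin{equation}\label{eq:reward}
|f^M(\pi)-f^{\Mbar}(\pi)|\le d_\pi(M,\Mbar),\qquad
\E_{\pi\sim p}\,d_\pi(M,\Mbar)\le d_p(M,\Mbar),
\end{equation}
where the second inequality is Jensen's.

Like FGH, we assume that $\pi_M$ and the minimizers used by the algorithms
exist. Approximate minimizers would only add their tolerance to each DEC value.
Densities of models are taken to be jointly measurable, as is always possible on
standard Borel spaces.

\subsection{Organization}

Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds,
and can be read independently. Each theorem has the same number as its
counterpart in FGH. Section~\ref{sec:prior} compares the proofs with earlier
ones.

\section{Lower Bounds}\label{sec:lower}

For a given algorithm, let $\PP^M$ and $\E^M$ denote the law of the transcript
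and the expectation when the true model is $M$. For PAC algorithms, the
transcript includes $\hat\pi$. The \emph{average play} under $M$ is the
distribution $\frac1T\sum_{t=1}^T\PP^M(\pi^t\in\cdot)$.

\subsection{Main Results}

\begin{theorem}[Lower Bound: PAC]\label{thm:pac-lower}
Let $0<\varepsilon\le1/(10\sqrt T)$. For every PAC algorithm and every
$\Mbar\in\cM^+$,
\[
\sup_{M\in\cM}\E^M[\Risk]\ \ge\
\frac12\,\pdec_\varepsilon(\cM\cup\{\Mbar\},\Mbar)-3\varepsilon .
\]
\end{theorem}

\begin{theorem}[Lower Bound: Regret]\label{thm:reg-lower}
Let $0<\varepsilon\le1/(10\sqrt T)$. For every algorithm and every
$\Mbar\in\cM^+$,
\[
\sup_{M\in\cM}\E^M[\Reg]\ \ge\
\frac T4\Big(\rdec_\varepsilon(\cM\cup\{\Mbar\},\Mbar)-5\varepsilon\Big)
-\frac14 .
\]
\end{theorem}

\begin{remark}[Recovering the original statements]
FGH take $\varepsilon=c/\sqrt{T\,C(T)}$, where $c$ is a small constant and
$\log2\le C(T)\le\log T$ for $T\ge2$. This radius is allowed above. They also
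assume that the DEC is at least $C\varepsilon$, with $C=48\sqrt2$ for PAC and
$C$ a large constant for regret. Once $C\ge12$, maximizing over
$\Mbar\in\cM^+$ turns our bounds into
\[
\frac14\sup_{\Mbar\in\cM^+}\pdec_\varepsilon(\cM\cup\{\Mbar\},\Mbar)
\qquad\text{and}\qquad
\frac T8\sup_{\Mbar\in\cM^+}\rdec_\varepsilon(\cM\cup\{\Mbar\},\Mbar)-\frac14 .
\]
The first is their PAC bound. The second implies their regret bound, which has
$T/\log T$ in place of $T$ and subtracts a term of order $\sqrt T/\log T$.
\end{remark}

\paragraph{Proof techniques.}
In both proofs, we run an algorithm under $\Mbar$ and use the DEC to find a
nearby model $M\in\cM$. On every transcript, the loss for $M$ is at least a
constant $B$, minus an error whose mean under $\Mbar$ is small. The next lemma
turns this into a lower bound under $M$. Its first claim is a bound of the type
due to \citet{KLS}, and we prove it directly.

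\begin{lemma}[Change of measure]\label{lem:com}
Fix an algorithm and models $M,\Mbar$. Let $q$ be the average play under
$\Mbar$, and let $\eta=T\,d_q^2(M,\Mbar)$. Then
\[
\TV(\PP^M,\PP^{\Mbar})\le2\sqrt\eta+3\eta .
\]
In particular, suppose that $\eta\le1/30$. If $X,Y\ge0$ are functions of the
transcript with $X\ge B-Y$ for a constant $B\ge0$, then
\begin{equation}\label{eq:transfer}
\E^M[X]\ge B/2-\E^{\Mbar}[Y].
\end{equation}
\end{lemma}

\begin{proof}
Let $m_t$ and $\bar m_t$ be the densities of $M(\pi^t)$ and $\Mbar(\pi^t)$ with
respect to their average, evaluated at $(r^t,o^t)$. Then $\PP^M$ and
$\PP^{\Mbar}$ have densities $\prod_t m_t$ and $\prod_t\bar m_t$ with respect to
$\PP^{(M+\Mbar)/2}$. Work under $\PP^{\Mbar}$, where $\bar m_t>0$ almost surely,
and put
\[
\xi_t=\sqrt{m_t/\bar m_t}-1,\qquad Z=\prod_t(1+\xi_t),\qquad
S=\sum_t\xi_t,\qquad Q=\sum_t\xi_t^2 .
\]
We claim that $Z\ge1-|S|-Q$. Since $Z\ge0$, we may assume $|S|+Q<1$. The
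inequality $e^x(1-x)\le1$ gives $1+\xi_t\ge e^{\xi_t}(1-\xi_t^2)\ge0$. Hence
$Z\ge e^S(1-Q)\ge(1-|S|)(1-Q)$, which proves the claim. It follows that
\[
\TV(\PP^M,\PP^{\Mbar})=\E^{\Mbar}(1-Z^2)_+\le2\,\E^{\Mbar}(1-Z)_+
\le2\,\E^{\Mbar}\big[|S|+Q\big].
\]
Let $h_t=d^2_{\pi^t}(M,\Mbar)$, so that $\E^{\Mbar}\sum_t h_t=\eta$. Given the
past and $\pi^t$, the variable $\xi_t$ has mean
$\int\sqrt{m_t\bar m_t}-1=-h_t/2$ and second moment at most
$\int(\sqrt{m_t}-\sqrt{\bar m_t})^2=h_t$. Thus $\E^{\Mbar}Q\le\eta$. Moreover,
$S+\frac12\sum_t h_t$ is a sum of martingale differences with total variance at
most $\eta$, so $\E^{\Mbar}|S|\le\sqrt\eta+\eta/2$. This proves the first claim.

If $\eta\le1/30$, the total variation distance is below $1/2$. The variable
$\min\{X,B\}$ lies in $[0,B]$, so its means under the two laws differ by at most
$B/2$. It also lies between $B-Y$ and $X$, which gives \eqref{eq:transfer}.
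\end{proof}

In the next two proofs, $\bar\pi=\pi_{\Mbar}$, and all distances are between $M$
and $\Mbar$.

\subsection{Proof of PAC Lower Bound (Theorem~\ref{thm:pac-lower})}

Take $0<B<\pdec_\varepsilon(\cM\cup\{\Mbar\},\Mbar)$. If there is no such $B$,
the claim is trivial. Under $\Mbar$, let $q$ be the average play and $p$ the law
of $\hat\pi$, and set $\mu=\frac13(q+p+\mathbb{I}_{\bar\pi})$. The definition of
the DEC, applied to the pair $(\mathbb{I}_{\bar\pi},\mu)$, gives
$M\in\cM\cup\{\Mbar\}$ with
\[
d_\mu\le\varepsilon\qquad\text{and}\qquad g^M(\bar\pi)>B .
\]
Since $g^{\Mbar}(\bar\pi)=0$, we have $M\in\cM$. Since
$f^{\Mbar}(\bar\pi)\ge f^{\Mbar}(\hat\pi)$, \eqref{eq:reward} gives
\[
g^M(\hat\pi)=g^M(\bar\pi)+f^M(\bar\pi)-f^M(\hat\pi)
\ \ge\ B-(d_{\bar\pi}+d_{\hat\pi}).
\]
Now $\E^{\Mbar}[d_{\bar\pi}+d_{\hat\pi}]\le3\,\E_{\pi\sim\mu}d_\pi\le3\varepsilon$
and $Td_q^2\le3T\varepsilon^2\le1/30$. By \eqref{eq:transfer},
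$\E^M[\Risk]\ge B/2-3\varepsilon$. Take the supremum over $B$. \qed

\subsection{Proof of Regret Lower Bound (Theorem~\ref{thm:reg-lower})}

Take $B>0$ with
$(2B+1)/T+\varepsilon<\rdec_\varepsilon(\cM\cup\{\Mbar\},\Mbar)$. If there is no
such $B$, the claim is trivial.

\paragraph{Choosing the hard model.}
Let $\tau$ be the first round $t$ at which $\sum_{s\le t}g^{\Mbar}(\pi^s)\ge B$,
with $\tau=T$ if there is none. Following \citet{GR}, modify the algorithm so
that it plays $\bar\pi$ after round $\tau$. Let $q$ be the average play of the
modified algorithm under $\Mbar$. By construction, $g^{\Mbar}(q)\le(B+1)/T$. The
definition of the DEC gives $M\in\cM\cup\{\Mbar\}$ with
\[
d_q\le\varepsilon\qquad\text{and}\qquad g^M(q)>(2B+1)/T+\varepsilon .
\]
By \eqref{eq:reward}, $V^M-V^{\Mbar}\ge g^M(q)-g^{\Mbar}(q)-\varepsilon>B/T$. In
particular, $M\in\cM$.

\paragraph{Lower bounding the regret.}
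Using \eqref{eq:reward} again, every decision satisfies
\begin{equation}\label{eq:pointwise}
g^M(\pi)\ \ge\ g^{\Mbar}(\pi)+B/T-d_\pi .
\end{equation}
Sum this over $\pi^1,\dots,\pi^\tau$. If $\tau<T$, the terms $g^{\Mbar}(\pi^t)$
add up to at least $B$. If $\tau=T$, the terms $B/T$ do. So on every transcript,
\[
X:=\sum_{t\le\tau}g^M(\pi^t)\ \ge\ B-\sum_{t\le T}d_{\pi^t}.
\]
For the modified algorithm, the last sum has mean at most $T\varepsilon$ under
$\Mbar$, and $Td_q^2\le1/100$. By \eqref{eq:transfer},
$\E^M[X]\ge B/2-T\varepsilon$. The two algorithms agree through round $\tau$,
and $g^M\ge0$, so the original algorithm has $\E^M[\Reg]\ge\E^M[X]$. Take the
supremum over $B$. \qed

\section{Upper Bounds}\label{sec:upper}

\subsection{Online Estimation}

Both algorithms follow the Estimation-to-Decisions approach of \citet{FKQR},
which accesses the data through an oracle. We use only the weaker of the two
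oracle assumptions in FGH, their Assumption 3.1.

\begin{assumption}[Estimation oracle]\label{ass:oracle}
Given a horizon $n$ and $\delta\in(0,1)$, the oracle computes an estimate
$\Mhat^t\in\co(\cM)$ from the data preceding each round $t$. If $\Mstar\in\cM$
and the decisions are drawn from adaptively chosen distributions $q^t$, then
with probability at least $1-\delta$,
\[
\sum_{t=1}^n d^2_{q^t}(\Mstar,\Mhat^t)\le\Est(n,\delta),
\]
where the bound $\Est(n,\delta)>0$ is known.
\end{assumption}

\subsection{Algorithm and Upper Bound for PAC}

The following algorithm is that of FGH. Fix $\delta\in(0,1)$, let
$L=\lceil\log(2/\delta)\rceil$, and suppose that $T>L$, so that its blocks are
nonempty. Set
\[
J=\Big\lfloor\frac{T}{L+1}\Big\rfloor\ge\frac{T}{4L},\qquad
E=\Est\Big(\frac{2T}{L},\frac{\delta}{4L}\Big),\qquad
\varepsilon=8\sqrt{LE/T}.
\]
Each run of the oracle has horizon $2T/L$ (rounded down) and failure probability
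$\delta/(4L)$, and is stopped after $J$ rounds.
\begin{enumerate}
\item For $t=1,\dots,J$, obtain $\Mhat^t$, let $(p^t,q^t)$ attain
$\pdec_\varepsilon(\cM,\Mhat^t)$, and play $q^t$.
\item Draw $t_1,\dots,t_L$ independently and uniformly from $\{1,\dots,J\}$. For
each $\ell$, restart the oracle, play $q^{t_\ell}$ for $J$ rounds, and let
$\widetilde M_\ell$ be the average of the resulting estimates.
\item Return $\hat p=p^{t_\ell}$ for the $\ell$ with the smallest score
$d_{q^{t_\ell}}(\Mhat^{t_\ell},\widetilde M_\ell)$.
\end{enumerate}

\begin{theorem}[Upper Bound: PAC]\label{thm:pac-upper}
Under Assumption~\ref{ass:oracle}, this algorithm has
$\Risk\le\pdec_\varepsilon(\cM)$ with probability at least $1-\delta$. Hence
$\E[\Risk]\le\pdec_\varepsilon(\cM)+\delta$.
\end{theorem}

\begin{proof}
Let $a_t=d_{q^t}(\Mstar,\Mhat^t)$ and $\kappa=\sqrt{E/J}\le\varepsilon/4$. If the
first run of the oracle succeeds, at most a quarter of the indices have
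$a_t>2\kappa$. So outside an event of probability
$(L+1)\delta/(4L)+4^{-L}\le\delta$, all runs succeed and some
$a_{t_\ell}\le2\kappa$. In that case, convexity gives
$d_{q^{t_\ell}}(\Mstar,\widetilde M_\ell)\le\kappa$ for every $\ell$, so each
score is within $\kappa$ of $a_{t_\ell}$. The selected index therefore has
$a_{t_\ell}\le4\kappa\le\varepsilon$. The choice of $(p^{t_\ell},q^{t_\ell})$ now
gives $g^{\Mstar}(\hat p)\le\pdec_\varepsilon(\cM)$.
\end{proof}

\subsection{Algorithm and Upper Bound for Regret}

\begin{algorithm}[ht]
\caption{Estimation-to-Decisions with Replay}\label{alg:replay}
\begin{algorithmic}[1]
\State Set $E=\Est(T,\delta)$ and $\varepsilon_t=\sqrt{8E/t}$.
\For{$t=1,\dots,T$}
\State Obtain $\Mhat^t$ from the oracle, and let $p^t$ attain
$\rdec_{\varepsilon_t}(\cM\cup\{\Mhat^t\},\Mhat^t)$.
\State Let $\bar p^t$ be the average of the distributions $p^s$ with
$t/2<s\le t$.
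\State Play $q^t=\frac12(p^t+\bar p^t)$ and pass the outcome to the oracle.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Overview of algorithm.}
The DEC controls the loss of $p^t$ only when $\Mstar$ is within distance
$\varepsilon_t$ of the estimate. FGH call the other case \emph{false exclusion},
and it is the main obstacle to an upper bound.

Replay handles it as follows. Under $\Mhat^t$, the distribution $p^t$ is nearly
optimal, so it is nearly as good as $\bar p^t$. Because both distributions are
played, any error in this comparison is charged to the oracle. A false exclusion
therefore costs about as much as an average recent round. The radii are chosen
so that these costs add up to at most half of the total loss.

\begin{theorem}[Upper Bound: Regret]\label{thm:reg-upper}
Under Assumption~\ref{ass:oracle}, with probability at least $1-\delta$,
Algorithm~\ref{alg:replay} has
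\[
\Reg\ \le\ 3\sum_{t=1}^T\rdec_{\varepsilon_t}(\cM)+6\sqrt{TE}.
\]
\end{theorem}

Regularity of the DEC (Assumption 3.3 of FGH) is needed only to evaluate the
sum.

\begin{corollary}\label{cor:regular}
Suppose also that, for some $C_{\rm reg}>1$ and all $\varepsilon\in(0,2)$,
\begin{equation}\label{eq:regular}
\rdec_\varepsilon(\cM)\le C_{\rm reg}^2\,\rdec_{\varepsilon/C_{\rm reg}}(\cM).
\end{equation}
Then with probability at least $1-\delta$,
\[
\Reg\ \le\ 3C_{\rm reg}^2\,T(1+\log T)\,\rdec_{\sqrt{8E/T}}(\cM)+6\sqrt{TE}.
\]
\end{corollary}

Theorem 3.2 of FGH is this bound, up to constants, with $E$ replaced by
$\lceil\log(1/\delta)\rceil\,\Est(T,\delta^2)$. (We round the logarithm up, as
their algorithm does.) It follows by applying the corollary with $\delta^2$ in
place of $\delta$. Since $\Reg\le T$, each bound also holds in expectation after
adding $\delta T$.

\subsection{Proof of Regret Upper Bound (Theorem~\ref{thm:reg-upper})}

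Write $f=f^{\Mstar}$, $g=g^{\Mstar}$, and
\[
\Delta_t=\rdec_{\varepsilon_t}(\cM),\qquad
e_t=d_{q^t}(\Mstar,\Mhat^t),\qquad R=\sum_{t=1}^T g(p^t).
\]
With probability at least $1-\delta$, we have $\sum_t e_t^2\le E$. The rest of
the argument is deterministic.

\paragraph{The cost of replay.}
The distribution $\bar p^t$ is an average of at least $t/2$ terms. Each $p^s$
occurs in it only for the $s$ values $t\in[s,2s)$, with weight at most
$2/t\le2/s$. Since $g\ge0$,
\begin{equation}\label{eq:replay}
g(\bar p^t)\le\frac{2R}{t}\qquad\text{and}\qquad
\Reg=\frac R2+\frac12\sum_{t=1}^T g(\bar p^t)\le\frac{3R}{2}.
\end{equation}

\paragraph{A self-bounding inequality.}
We claim that in every round,
\begin{equation}\label{eq:self}
g(p^t)\ \le\ \Delta_t+2e_t+\frac{e_t^2}{2E}\,R .
\end{equation}
If $d_{p^t}(\Mstar,\Mhat^t)\le\varepsilon_t$, then $g(p^t)\le\Delta_t$ by the
choice of $p^t$, and the claim holds.

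Otherwise, $e_t^2\ge\frac12d_{p^t}^2(\Mstar,\Mhat^t)>4E/t$, so
\eqref{eq:replay} gives $g(\bar p^t)\le e_t^2R/(2E)$. The model $\Mhat^t$ is at
distance zero from itself, so the choice of $p^t$ also gives
$g^{\Mhat^t}(p^t)\le\Delta_t$. Using $p^t+\bar p^t=2q^t$ and
\eqref{eq:reward},
\begin{align*}
g(p^t)-g(\bar p^t)&=f(\bar p^t)-f(p^t)\\
&\le f^{\Mhat^t}(\bar p^t)-f^{\Mhat^t}(p^t)
+2\,\E_{\pi\sim q^t}\big|f(\pi)-f^{\Mhat^t}(\pi)\big|
\ \le\ \Delta_t+2e_t .
\end{align*}
This proves \eqref{eq:self}. Summing over $t$ and applying Cauchy--Schwarz,
\[
R\le\sum_{t=1}^T\Delta_t+2\sqrt{TE}+\frac R2 .
\]
Hence $R\le2\sum_t\Delta_t+4\sqrt{TE}$, and \eqref{eq:replay} completes the
proof. \qed

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
Since $D^2_{\mathsf H}\le2$, the DEC is constant for $\varepsilon\ge\sqrt2$. By
monotonicity, \eqref{eq:regular} then holds for all $\varepsilon>0$. Applying it
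$k=\lceil\log_{C_{\rm reg}}\sqrt{T/t}\,\rceil$ times gives
$\Delta_t\le C_{\rm reg}^{2k}\Delta_T\le C_{\rm reg}^2(T/t)\Delta_T$. Now sum
over $t$.
\end{proof}

\section{Improvement over Prior Work}\label{sec:prior}

\paragraph{Upper bounds from prior work.}
FGH handle false exclusion by ensuring that the optimal value of every estimate
is nearly as large as $V^{\Mstar}$. Their algorithm runs in doubling epochs. At
the end of each epoch, it tests several sampled rounds, each with a fresh oracle
and an early stopping rule, and builds a confidence set. A stronger oracle (their
Assumption 3.2) keeps the next estimates in the convex hull of that set. The
analysis uses four lemmas and four families of success events.

The closest predecessor of our algorithm is Algorithm 1 of \citet{GR}, from
which we take the schedule $\varepsilon_t\propto\sqrt{E/t}$. It has no epochs,
but it still relies on confidence sets: its oracle must return estimates in the
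convex hull of a set that is updated in every round. The guarantee is stated for
structured bandits with squared error, under a bound $C\varepsilon^c$ on the DEC
with $c\le1$. \citet{KBCTS} give a short analysis with an unconstrained oracle,
but for the average-constrained DEC, which can be strictly larger.

\paragraph{Our improvement.}
Algorithm~\ref{alg:replay} runs one unconstrained oracle once. No confidence set
appears in the algorithm, the assumptions or the proof, and the only
probabilistic event is the success of the oracle. The shorter argument also
gives a stronger statement: Theorem~\ref{thm:reg-upper} holds without
regularity, and saves the factor $\log(1/\delta)$ that multiplies the estimation
error in FGH. To our knowledge, this use of replay and the inequality
\eqref{eq:self} are new.

\paragraph{Lower bounds.}
For regret, FGH first treat $\Mbar\in\cM$. They reach general reference models
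through a localization lemma and a reduction that restarts the algorithm up to
$\log T$ times. \citet{GR} replaced this reduction by the stopping rule used
above, for bandits with Gaussian noise. The comparison behind
\eqref{eq:pointwise} is also theirs; they apply it on high-probability events,
aiming at a sharp leading constant. \citet{CFHQRX} recover DEC lower bounds for
general models through an interactive Fano method and quantile versions of the
DEC, using the subadditivity of Hellinger distance \citep{Jayram,FHQR}.

We therefore claim neither the stopping rule nor the removal of logarithmic
factors. Our simplification is in the analysis, which sums one pointwise
inequality and transfers one truncated expectation. It needs no auxiliary
coefficient. It also replaces the subadditivity theorem, or its logarithmic
version in Lemma A.13 of \citet{FKQR}, by the second moment calculation in
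Lemma~\ref{lem:com}. For PAC, the three-part mixture $\mu$ is borrowed from the
study of greedy decisions in Appendix D of FGH. Using it in the lower bound
removes their second model and their conditioning step.

\subsection{Additional Related Work}

Bounds on total variation in terms of accumulated conditional Hellinger
distances go back to \citet{KLS}. Expanding a likelihood ratio in the variables
$\xi_t$ is a classical technique of Le Cam. Mixtures of earlier decisions are
familiar in reinforcement learning, for example as the policy covers of
\citet{AHKS}, where they provide coverage of the state space. Here the mixture
serves as a baseline whose loss is controlled by the learner's own regret.

\end{document}
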